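# The Exact Eigenvalue Region and the Sharp Relaxation Limit of SIMPLER for Linear Systems with a Contractive Jacobi Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study SIMPLER, with exact inner solves and momentum under-relaxation factor $\alpha\in(0,1]$, for linear saddle point systems. The momentum matrix may be nonsymmetric, but its diagonally scaled Jacobi matrix is assumed to have norm at most $r\leqslant1$, with $\alpha r<1$. We determine in closed form the set of all numbers that occur as eigenvalues of the preconditioned matrix. For $\alpha=1$ it is the oval $(2-r^2)|\lambda-1|\leqslant r^2(1+|\lambda|)$. We then prove that the stationary iteration converges for every nonsingular system in this class if $\alpha<\alpha_*=0.7747\ldots$, the root in $(0,1)$ of $\alpha^4=4(1-\alpha)(1-\alpha^2)$. For each $\alpha\in(\alpha_*,1]$ it diverges for some staggered grid discretization in the class. For symmetric systems the sharp limit is $7/9$.

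**Key words.** SIMPLER preconditioner, eigenvalues, under-relaxation, Oseen equations, Schwarz–Pick lemma.

**AMS subject classification.** 65N22, 65F10, 15A42

## 1 Introduction.

This paper concerns the SIMPLER method for the linear system

$$A\begin{pmatrix}u\\p\end{pmatrix}:=\begin{pmatrix}Q&G\\G^T&O\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix},\tag{1.1}$$

where $Q\in\mathbb R^{n\times n}$, $G\in\mathbb R^{n\times m}$, $\operatorname{rank}(G)=m<n$, and $D:=\operatorname{diag}(Q)$ is positive definite. The main examples are the discrete Stokes and Oseen equations, with velocity $u$ and pressure $p$.

SIMPLER is due to Patankar [8], and it was used as a Krylov preconditioner in [12]; see [10] for a survey. Following their work on SIMPLE [5], Li and Vuik [4] reduced the spectrum of the SIMPLER preconditioned matrix to that of a matrix of order $n-m$. They observed that the eigenvalues cluster around 1, but their estimate of the cluster assumes that the reduced matrix is already close to the identity. For symmetric positive definite $Q$, a bound follows from the matrix Kantorovich inequality [7]. Eigenvalue bounds are also known for the related BFBt preconditioner [1], for example for the continuous Stokes problem [9].

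The Stokes example of [4] has the eigenvalue $4.4162$. Since this exceeds 2, the unrelaxed SIMPLER iteration diverges there when used without Krylov acceleration. In practice the momentum equations of SIMPLE-type methods are under-relaxed, with a factor $\alpha$ chosen from experience [2, 8]. This suggests a question: *which numbers can be eigenvalues of the SIMPLER preconditioned matrix, and how much under-relaxation is needed to keep all of them in the disc of convergence?*

We answer it under the assumption

$$\|J\|_D=\|I-D^{-\frac12}QD^{-\frac12}\|\leqslant r,\qquad 0<r\leqslant1,\quad 0<\alpha\leqslant1,\quad \rho:=\alpha r<1,\tag{1.2}$$

where $J:=D^{-1}(D-Q)$ is the Jacobi matrix. The bound $\|J\|_D\leqslant1$ holds for the usual upwind finite volume schemes with a divergence-free wind, at every mesh size and Reynolds number (Remark 2.1).

The exact eigenvalue region is given in Proposition 3.1. Proposition 4.1 proves convergence for nonsingular $A$ and $\alpha<\alpha_*=0.7747\ldots$. It uses an explicit decreasing quadratic function, so it also controls transient growth. Section 5 shows that $\alpha_*$ cannot be increased, even for Oseen problems on uniform Cartesian grids. To our knowledge, neither the region nor the limit was known. All results concern the linear system (1.1) with exact inner solves.

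Throughout, $\sigma(\cdot)$ is the spectrum, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\|u\|_D=\|D^{\frac12}u\|$, and square roots have nonnegative real part. Each proposition is proved by the derivation that precedes it.

## 2 Description of the under-relaxed SIMPLER preconditioned matrix.

Put $\varepsilon=(1-\alpha)/\alpha$ and $Q_\alpha=Q+\varepsilon D$. One SIMPLER step computes $\widehat u$, $p^*$, $u^*$, and then $p'$ and $u^{k+1}$, from

$$\begin{aligned}
&\widehat u=u^k+\alpha D^{-1}(b_1-Qu^k),\qquad G^T(\widehat u-\alpha D^{-1}Gp^*)=b_2,\\
&Q_\alpha u^*=b_1+\varepsilon Du^k-Gp^*,\\
&u^{k+1}=u^*-\alpha D^{-1}Gp',\qquad G^Tu^{k+1}=b_2.
\end{aligned}\tag{2.1}$$

As in [4], the new pressure is $p^{k+1}=p^*+p'$. Patankar's choice $p^{k+1}=p^*$ gives the same velocities and the same eigenvalues, because $p^k$ does not enter (2.1).

The increment of $(u^k,p^k)$ is a linear function $P_\alpha^{-1}$ of the residual of (1.1). The matrix $P_\alpha^{-1}$ is the preconditioner of [4, (2.2)], formed with $Q_\alpha$ in place of $Q$. We write $\widetilde A_\alpha=AP_\alpha^{-1}$, so that $\widetilde A_1$ is the matrix studied in [4].

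We use the coordinates of [4]. Let $U$ be an orthogonal matrix whose first $m$ columns span the range of $D^{-\frac12}G$, and let

$$M=U^TD^{-\frac12}QD^{-\frac12}U=I-K,\qquad K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\quad K_{11}\in\mathbb R^{m\times m}.$$

Then $\|K\|\leqslant r$, and $Q_\alpha$ is transformed into the nonsingular matrix $\alpha^{-1}(I-\alpha K)$. The matrix $A$ is nonsingular exactly when $M_{22}$ is.

To find the iteration matrix $I-P_\alpha^{-1}A$, take $b_1=0$, $b_2=0$, and write velocities as $z=U^TD^{\frac12}u=(z_1,z_2)$. The last line of (2.1) gives $z^{k+1}=(0,z_2^*)$. If $z^k=(0,x)$, the first line gives $U^TD^{-\frac12}Gp^*=-(M_{12}x,0)$, and the second becomes

$$(I-\alpha K)(z^k-z^*)=\alpha\,(0,M_{22}x).$$

Hence $z^{k+1}=(0,x-Lx)$, where, by the Schur complement formula,

$$L=\alpha\left[(I-\alpha K)^{-1}\right]_{22}M_{22}=\alpha(I-\alpha\Theta)^{-1}(I-K_{22}),\tag{2.2}$$

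$$\Theta:=K_{22}+\alpha K_{21}(I-\alpha K_{11})^{-1}K_{12}.$$

In the variables $(z_1,z_2,p)$ the iteration matrix has zero first block row and zero last block column. It is therefore block triangular, with diagonal blocks $O$, $I-L$, $O$. This gives the following statement, whose case $\alpha=1$ is [4, Proposition 3.1].

**Proposition 2.1.** *Under (1.2), the eigenvalues of $\widetilde A_\alpha$ are the number 1, repeated $2m$ times, and the $n-m$ eigenvalues of $L$.*

If $\Pi$ denotes the $D$-orthogonal projector onto $\ker G^T$, then $L$ represents the map

$$\alpha\,\Pi(I-\alpha J)^{-1}\Pi(I-J)\quad\text{on }\ker G^T.\tag{2.3}$$

**Remark 2.1.** Suppose that $\sum_{j\ne i}|q_{ij}|\leqslant rq_{ii}$ and $\sum_{j\ne i}|q_{ji}|\leqslant rq_{ii}$ for all $i$. The Cauchy–Schwarz inequality gives $|u^T(D-Q)v|\leqslant r\|u\|_D\|v\|_D$, so $\|J\|_D\leqslant r$.

Consider the upwind, hybrid or power-law scheme of [8], with the viscous term in Laplacian form and Dirichlet or periodic boundary conditions. The neighbour coefficients $a_{ij}$ are nonnegative, $q_{ii}=\sum_ja_{ij}$, and $a_{ji}-a_{ij}$ is the mass flux from control volume $i$ to $j$. If the wind is discretely divergence-free, then also $q_{ii}=\sum_ja_{ji}$, so both conditions hold with $r=1$. An implicit Euler step adds $|V_i|/\Delta t$ to $q_{ii}$, where $|V_i|$ is the size of the control volume. One may then take $r=C/(1+C)$, where $C=\max_i\Delta t\sum_ja_{ij}/|V_i|$ is the combined convective and diffusive Courant number.

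Both $K_{22}$ and $\Theta$ occur in (2.2), and sharp results require an inequality that links them. Let $y,w\in\mathbb C^{n-m}$, $g=(I-\alpha K_{11})^{-1}K_{12}y$ and $q=K_{12}w$. Then

$$K\begin{pmatrix}\alpha g\\y-w\end{pmatrix}=\begin{pmatrix}g-q\\\Theta y-K_{22}w\end{pmatrix},\qquad K\begin{pmatrix}0\\w\end{pmatrix}=\begin{pmatrix}q\\K_{22}w\end{pmatrix}.$$

For $0<\beta\leqslant1-\rho^2$, the bound $\|K\|\leqslant r$ therefore gives

$$\begin{aligned}
\|g-q\|^2+\|\Theta y-K_{22}w\|^2&\leqslant(1-\beta)\|g\|^2+r^2\|y-w\|^2,\\
\|q\|^2+\|K_{22}w\|^2&\leqslant r^2\|w\|^2.
\end{aligned}$$

Add these with weights $\beta$ and $1-\beta$. The terms in $g$ and $q$ can be dropped, since

$$\beta\|g-q\|^2+(1-\beta)\|q\|^2-\beta(1-\beta)\|g\|^2=\|\beta g-q\|^2\geqslant0.$$

**Proposition 2.2.** *Under (1.2), for $0<\beta\leqslant1-\rho^2$ and all $y,w\in\mathbb C^{n-m}$,*

$$\beta\|\Theta y-K_{22}w\|^2+(1-\beta)\|K_{22}w\|^2\leqslant r^2\left(\beta\|y-w\|^2+(1-\beta)\|w\|^2\right).\tag{2.4}$$

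**Remark 2.2.** This inequality is classical in another language. The matrices $K_{22}/r$ and $\Theta/r$ are the values at $0$ and $\rho$ of the transfer function of the contraction $K/r$, which is analytic and contractive in the unit disc (cf. [11]). Inequality (2.4) is a form of the Schwarz–Pick inequality for these two values.

## 3 The exact eigenvalue region.

In this section $\beta=1-\rho^2$. For $\lambda\in\mathbb C$ define

$$\Delta=2\operatorname{Re}\sqrt\lambda-\sqrt\beta\,(1+|\lambda|),\qquad \Phi=\left(\rho^2|\lambda-1|^2+\max(\Delta,0)^2\right)^{\frac12}.$$

We shall use the identities

$$(2\operatorname{Re}\sqrt\lambda)^2=(1+|\lambda|)^2-|\lambda-1|^2,\qquad
\rho^2|\lambda-1|^2+\Delta^2=\left(1+|\lambda|-2\sqrt\beta\operatorname{Re}\sqrt\lambda\right)^2.\tag{3.1}$$

The second follows from the first, and its last bracket is positive.

We first show that every eigenvalue of $L$ satisfies $|\lambda-\alpha|\leqslant\Phi$. By (2.2), the equation $Lx=\lambda x$ is equivalent to

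$$\alpha(\lambda\Theta-K_{22})x=(\lambda-\alpha)x.\tag{3.2}$$

Let $\|x\|=1$. If $\lambda=0$, then $K_{22}x=x$, so $r=1$ and $|\lambda-\alpha|=\rho=\Phi$. Assume now that $\lambda\ne0$. For a complex number $t\ne0$, take $y=t\lambda x$ and $w=x$. By (3.2),

$$\frac{t(\lambda-\alpha)}{\alpha}\,x=(\Theta y-K_{22}w)+(1-t)K_{22}w.$$

The Cauchy–Schwarz inequality and (2.4) give

$$\frac{|t|^2|\lambda-\alpha|^2}{\alpha^2}\leqslant\left(\frac1\beta+\frac{|1-t|^2}{\rho^2}\right)r^2\left(\beta|1-\lambda t|^2+\rho^2\right).$$

Multiplying by $\alpha^2\beta$ and using Lagrange's identity, we obtain

$$\begin{aligned}
\beta|t|^2|\lambda-\alpha|^2&\leqslant(\rho^2+\beta|1-t|^2)(\rho^2+\beta|1-\lambda t|^2)\\
&=\beta\rho^2|t|^2|\lambda-1|^2+\left|\rho^2+\beta(1-\bar t)(1-\lambda t)\right|^2.
\end{aligned}$$

That is,

$$|\lambda-\alpha|^2\leqslant\rho^2|\lambda-1|^2+|F(t)|^2,\qquad F(t)=\frac{1-\beta\bar t-\beta\lambda t+\beta\lambda|t|^2}{\sqrt\beta\,|t|}.\tag{3.3}$$

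Write $\mu=\sqrt\lambda=e^{\tau+i\psi}$ with $|\psi|\leqslant\pi/2$, and $t=e^{s+i\chi}/(\sqrt\beta\,\mu)$ with $s,\chi$ real. Substitution gives

$$F(t)=2\mu\left(\cosh(s+i\psi)-\sqrt\beta\cosh(\tau+i\chi)\right),\qquad \Delta=2|\mu|\left(\cos\psi-\sqrt\beta\cosh\tau\right).$$

If $\Delta\geqslant0$, the choice $s=\chi=0$ gives $|F(t)|=\Delta$. If $\Delta<0$, the point $\cos\psi$ lies in the convex hull of the possibly degenerate ellipse $\chi\mapsto\sqrt\beta\cosh(\tau+i\chi)$. The curve $s\mapsto\cosh(s+i\psi)$ passes through this point and is unbounded. It therefore meets the ellipse, and $F(t)=0$ for some $t$. In both cases (3.3) yields $|\lambda-\alpha|\leqslant\Phi$.

Conversely, let $\lambda$ satisfy $|\lambda-\alpha|\leqslant\Phi$. We construct a complex $2\times2$ matrix $K$, with $\|K\|\leqslant r$ and scalar blocks, for which (3.2) holds.

If $\Delta\leqslant0$, then $\lambda\ne1$ and $\Phi=\rho|\lambda-1|$, and we take

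$$K=\frac{\lambda-\alpha}{\alpha(\lambda-1)}\,I.$$

If $\Delta>0$, put $\mu=\sqrt\lambda$, $a=(\sqrt\beta\,\bar\mu-1)/\rho$ and $\zeta=(\lambda-\alpha)/\Phi$. Then $|\zeta|\leqslant1$ and $1-|a|^2=\sqrt\beta\,\Delta/\rho^2>0$. Take

$$K=r\begin{pmatrix}1&0\\0&\zeta\end{pmatrix}\begin{pmatrix}-\bar a&\sqrt{1-|a|^2}\\\sqrt{1-|a|^2}&a\end{pmatrix}.$$

The last factor is unitary, so $\|K\|\leqslant r$. Since $1+\rho\bar a=\sqrt\beta\,\mu$, we have $K_{22}=r\zeta a$ and $\Theta=r\zeta\,(a+\Delta/(\rho\mu))$. By (3.1),

$$\alpha(\lambda\Theta-K_{22})=\zeta\left((\lambda-1)\rho a+\mu\Delta\right)=\zeta\left(1+|\lambda|-2\sqrt\beta\operatorname{Re}\mu\right)=\zeta\Phi=\lambda-\alpha.$$

It remains to obtain a real system with $D=\operatorname{diag}(Q)$. Replace each entry $c+id$ of $K$ by $\left(\begin{smallmatrix}c&-d\\d&c\end{smallmatrix}\right)$. This gives a real $4\times4$ matrix $K'$ of the same norm. Let

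$$Q=\begin{pmatrix}I_4&-K'\\-K'&I_4\end{pmatrix},$$

and choose $G\in\mathbb R^{8\times6}$ with $\ker G^T=\{(v,v):v\in\{0\}^2\times\mathbb R^2\}$. Then $D=I$ and $\|J\|\leqslant r$. The subspace $\{(v,v):v\in\mathbb R^4\}$ is invariant under $J$ and $\Pi$, and $J$ acts on it as $K'$. By (2.3), the eigenvalues of $L$ are $\lambda$ and $\bar\lambda$. We have proved the first main result.

**Proposition 3.1.** *Let $\alpha,r\in(0,1]$ with $\alpha r<1$, and let $\Omega(\alpha,r)$ be the set of $\lambda\in\mathbb C$ such that*

$$|\lambda-\alpha|^2\leqslant\alpha^2r^2|\lambda-1|^2+\max\left(0,\;2\operatorname{Re}\sqrt\lambda-\sqrt{1-\alpha^2r^2}\,(1+|\lambda|)\right)^2.\tag{3.4}$$

1. *If $\|J\|_D\leqslant r$, then $\sigma(L)\subset\Omega(\alpha,r)$ and $\sigma(\widetilde A_\alpha)\subset\{1\}\cup\Omega(\alpha,r)$.*
2. *Every point of $\Omega(\alpha,r)$ is an eigenvalue of $\widetilde A_\alpha$ for some real system (1.1) with $n=8$, $m=6$ and $\|J\|_D\leqslant r$.*

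**Remark 3.1.** In view of (3.2) and Remark 2.2, the computation above amounts to maximizing $|\lambda f(\rho)-f(0)|$ over analytic functions bounded by 1 in the unit disc. Extremal problems of this type go back at least to [6].

For $\alpha=1$ the region simplifies. Inequality (3.4) becomes $\sqrt\beta\,|\lambda-1|\leqslant\Delta$, that is,

$$\sqrt\beta\,(1+|\lambda|+|\lambda-1|)\leqslant2\operatorname{Re}\sqrt\lambda.$$

After squaring and using (3.1), this reads $\beta(1+|\lambda|+|\lambda-1|)\leqslant1+|\lambda|-|\lambda-1|$.

There is also a norm bound. For $\alpha=1$, $y=Lx$ and $w=x$, formula (2.2) gives $\Theta y-K_{22}w=y-x$. Then (2.4) yields $\beta^2\|Lx-x\|^2\leqslant r^4\|x\|^2$.

**Proposition 3.2.** *Let $0<r<1$. As (1.1) ranges over all systems with $\|J\|_D\leqslant r$, the eigenvalues of the unrelaxed matrix $\widetilde A_1$ fill exactly the oval*

$$\frac{|\lambda-1|}{1+|\lambda|}\leqslant\frac{r^2}{2-r^2}.\tag{3.5}$$

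*For each such system, $\|L-I\|\leqslant r^2/(1-r^2)$.*

**Remark 3.2.** The oval lies in the annulus $1-r^2\leqslant|\lambda|\leqslant(1-r^2)^{-1}$ and contains both $1-r^2$ and $(1-r^2)^{-1}$. So the worst-case radius of the cluster around 1 is exactly $r^2/(1-r^2)$.

For SIMPLE, the eigenvalues other than 1 are those of $[M^{-1}]_{11}$, by [4, (2.8)]. The worst-case radius is then $r/(1-r)$, attained for $Q=\left(\begin{smallmatrix}1&-r\\-r&1\end{smallmatrix}\right)$ and $G=(1,1)^T$. Passing from SIMPLE to SIMPLER thus replaces $r$ by $r^2$, which gives a precise form to the improvement observed in [4].

**Remark 3.3.** The unrelaxed iteration converges for all systems with $\|J\|_D\leqslant r$ if and only if $r<1/\sqrt2$. For the implicit Euler steps of Remark 2.1, the condition $C<1+\sqrt2$ is therefore sufficient.

**Remark 3.4.** For $\alpha=1$, the matrix $L=[M^{-1}]_{22}M_{22}$ does not change when $M$ is multiplied by a positive number. Hence the inclusion (3.5) holds whenever $Q+Q^T$ is positive definite, with $r=\min_{c>0}\|I-cM\|<1$. No diagonal dominance is needed. If $M$ is symmetric with condition number $\kappa$, then $(1-r^2)^{-1}=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant [7].

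## 4 Convergence of the stationary iteration.

In this section $A$ is nonsingular, $0<\alpha<1$, and

$$\beta=1-\alpha^2,\qquad\gamma=1-\alpha,\qquad c=\frac{\alpha^2}{2},\qquad\eta=\frac{c^2}{\beta\gamma}=\frac{\alpha^4}{4(1-\alpha)(1-\alpha^2)}.$$

As $\alpha$ runs through $(0,1)$, $\eta$ increases from $0$ to $\infty$. We define $\alpha_*=0.7747\ldots$ by $\eta=1$.

For $k\geqslant1$ the velocity error has the form $U^TD^{\frac12}(u^k-u)=(0,x_k)$, and $x_{k+1}=x_k-Lx_k$. For real $x$, define

$$V(x)=\beta\varepsilon\|x\|^2+\alpha^2\langle x,M_{22}x\rangle+\alpha\gamma\eta\|M_{22}x\|^2.\tag{4.1}$$

Since $\|I-M_{22}\|\leqslant1$, we have $\langle x,M_{22}x\rangle\geqslant0$ and $\|M_{22}\|\leqslant2$. Hence

$$\beta\varepsilon\|x\|^2\leqslant V(x)\leqslant(\beta\varepsilon+2\alpha^2+4\alpha\gamma\eta)\|x\|^2.\tag{4.2}$$

We combine $V$ with the quadratic constraint (2.4), a technique familiar from control theory and from the analysis of optimization methods [3]. Put

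$$y=Lx,\qquad f=M_{22}x,\qquad e=M_{22}y,\qquad w=\beta x+cy.$$

By (2.2), $\Theta y=y/\alpha-f$. Therefore

$$K_{22}w=w-(\beta f+ce),\qquad\Theta y-K_{22}w=(y-w)-(\alpha^2f-\varepsilon y-ce).\tag{4.3}$$

Since $\beta\leqslant1-\rho^2$, Proposition 2.2 gives

$$\begin{aligned}
E&:=\|y-w\|^2-\|\Theta y-K_{22}w\|^2+\frac{\alpha^2}{\beta}\left(\|w\|^2-\|K_{22}w\|^2\right)\\
&\geqslant(1-r^2)\left(\|y-w\|^2+\frac{\alpha^2}{\beta}\|w\|^2\right).
\end{aligned}\tag{4.4}$$

Insert (4.3) and $y-w=(1-c)y-\beta x$ into $E$. The terms in $\langle x,f\rangle$ and $\langle f,e\rangle$ cancel, leaving

$$\begin{aligned}
E={}&2\beta\varepsilon\langle x,y\rangle+\alpha^2\langle x,e\rangle+2\alpha\langle y,f\rangle+(2\gamma\eta-\alpha)\langle y,e\rangle\\
&-\varepsilon(\beta+\alpha^{-1})\|y\|^2-\alpha^2\|f\|^2-\gamma\eta\|e\|^2.
\end{aligned}$$

On the other hand, (4.1) gives

$$\begin{aligned}
V(x)-V(x-y)={}&\beta\varepsilon\left(2\langle x,y\rangle-\|y\|^2\right)+\alpha^2\left(\langle x,e\rangle+\langle y,f\rangle-\langle y,e\rangle\right)\\
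&+\alpha\gamma\eta\left(2\langle f,e\rangle-\|e\|^2\right).
\end{aligned}$$

Subtract, and eliminate $f$ by setting $d=\alpha f-y$. The result is

$$V(x)-V(x-y)-E=\frac{\beta\gamma}{\alpha^2}\|y\|^2+\alpha\langle y,d+\gamma e\rangle+\eta\|d+\gamma e\|^2+(1-\eta)\|d\|^2.$$

Because $\beta\gamma/\alpha^2=\alpha^2/(4\eta)$, the first three terms form a square:

$$V(x)-V(x-y)=E+\eta\|d+h\|^2+(1-\eta)\|d\|^2,\qquad h:=\gamma e+\frac{\alpha}{2\eta}\,y.\tag{4.5}$$

Now let $\alpha\leqslant\alpha_*$, so that $\eta\leqslant1$. The last two terms of (4.5) add up to at least $\eta(1-\eta)\|h\|^2$. Moreover $\|h\|\geqslant\frac{\alpha}{2\eta}\|y\|$, because $\langle e,y\rangle\geqslant0$.

To bound $E$ from below, apply the Cauchy–Schwarz inequality to $\beta x=(1-c)w-c(y-w)$. Since $\alpha^2c^2+\beta(1-c)^2=c^2+\beta^2$, this gives

$$\beta^2\|x\|^2\leqslant\frac{c^2+\beta^2}{\alpha^2}\left(\|y-w\|^2+\frac{\alpha^2}{\beta}\|w\|^2\right).$$

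Here $c^2=\beta\gamma\eta\leqslant\beta^2$, so (4.4) implies $E\geqslant\frac12\alpha^2(1-r^2)\|x\|^2$. Altogether,

$$V(x_k)-V(x_{k+1})\geqslant\frac{\alpha^2(1-r^2)}{2}\|x_k\|^2+\frac{\alpha^2(1-\eta)}{4\eta}\|Lx_k\|^2.\tag{4.6}$$

Since $V\geqslant0$, the right side is summable over $k$. The matrix $L$ is nonsingular because $M_{22}$ is. Hence $x_k\to0$ if $\eta<1$ or $r<1$. The error in $p^{k+1}$ is a linear function of the error in $u^k$, so it also tends to zero. This proves the second main result.

**Proposition 4.1.** *Let $A$ be nonsingular, $\|J\|_D\leqslant r\leqslant1$ and $0<\alpha\leqslant\alpha_*$.*

1. *The errors of the iteration (2.1) satisfy (4.6) for all $k\geqslant1$.*
2. *If $\alpha<\alpha_*$ or $r<1$, the iteration converges to the solution of (1.1) from every starting vector.*

**Remark 4.1.** The constants in (4.2) and (4.6) depend only on $\alpha$ and $r$. For $\alpha=3/4$ they give

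$$\|u^{k+1}-u\|_D^2\leqslant13\left(1-\frac{1-r^2}{7}\right)^k\|u^1-u\|_D^2.$$

Even for $r=1$, the velocity error in the $D$-norm never exceeds $\sqrt{13}$ times its value after the first step, however nonnormal $Q$ may be.

Next, let $\alpha_*<\alpha<1$. Then $t:=\sqrt\beta/\alpha<1$. The number $a=1-t^2+it\sqrt{1-t^2}$ satisfies

$$|a|^2=1-t^2,\qquad|1-a|=t,\qquad\operatorname{Re}\frac1{1-a}=1.$$

For $|\zeta|=1$, consider the unitary matrix

$$K=\begin{pmatrix}-\zeta\bar a&\zeta t\\t&a\end{pmatrix}.$$

Using $1+t^2=\alpha^{-2}$, we find

$$\Theta=\frac{a+\alpha\zeta}{1+\alpha\bar a\zeta}=\frac a2+\frac{\omega}{2\alpha},\qquad\omega:=\frac{\zeta+\alpha a}{1+\alpha\bar a\zeta}.$$

The map $\zeta\mapsto\omega$ takes the unit circle onto itself, so we may choose $\zeta$ with $\omega=(1-a)/t$. The scalar $\lambda=L$ given by (2.2) then satisfies

$$\operatorname{Re}\frac1\lambda=\operatorname{Re}\left(\frac12+\frac{2-\alpha-\omega}{2\alpha(1-a)}\right)=\frac12+\frac{2-\alpha-t^{-1}}{2\alpha}.$$

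This is less than $\frac12$, because $(2-\alpha)^2\beta-\alpha^2=4\beta\gamma(1-\eta)<0$. Equivalently, $|\lambda-1|>1$.

Let $\xi_1,\xi_2$ be the eigenvalues of $K$, and let $\pi_1,\pi_2$ be the squared moduli of the second components of its orthonormal eigenvectors. Both weights are positive, since $|\pi_1\xi_1+\pi_2\xi_2|=|a|<1$. Writing the first formula in (2.2) in these terms gives the following.

**Proposition 4.2.** *For each $\alpha\in(\alpha_*,1)$ there are $\xi_1,\xi_2$ on the unit circle and $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$ such that*

$$\lambda=\alpha\,(1-\pi_1\xi_1-\pi_2\xi_2)\left(\frac{\pi_1}{1-\alpha\xi_1}+\frac{\pi_2}{1-\alpha\xi_2}\right)\tag{4.7}$$

*satisfies $|\lambda-1|>1$.*

Finally, let $Q$ be symmetric with $\|J\|_D\leqslant1$, and let $0<\alpha<1$. By (2.2), $L$ is a product of two symmetric positive definite matrices, so its eigenvalues are positive. Proposition 3.1 with $r=1$ and (3.1) give

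$$\lambda-\alpha\leqslant1+\lambda-2\sqrt{(1-\alpha^2)\lambda}.$$

Solving for $\lambda$, we obtain a slightly larger range of convergence.

**Proposition 4.3.** *Let $A$ be nonsingular, $Q$ symmetric, $\|J\|_D\leqslant1$ and $0<\alpha<1$. Then the eigenvalues of $L$ satisfy*

$$0<\lambda\leqslant\frac{1+\alpha}{4(1-\alpha)}.$$

*In particular, the iteration (2.1) converges if $\alpha<7/9$.*

## 5 Examples.

We now show that both limits are sharp for staggered grid discretizations. The examples are treated analytically. In each of them $Q$ is diagonally dominant by rows and by columns, and $Q+Q^T$ is positive definite. One pressure value is fixed, which gives $G$ full rank and does not change $\ker G^T$. Thus $\|J\|_D\leqslant1$ and $A$ is nonsingular. We use the fact that, for fixed $\alpha<1$, the eigenvalues of (2.3) depend continuously on $J$, $D$ and the subspace $\ker G^T$.

**Example 5.1.** *Take the Oseen equations between no-slip walls at $x_3=0$ and $x_3=2H$, periodic in $x_1$ and $x_2$. The grid has $N\times N\times2$ cells of size $1\times1\times H$, and convection is discretized by first-order upwinding. The wind is $(\pi_1,0,0)$ in the lower layer and $(0,\pi_2,0)$ in the upper layer. The viscosity is $\nu=H^3$.*

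Fix $\alpha\in(\alpha_*,1)$ and take $\pi_j,\xi_j$ from Proposition 4.2. The inequality $|\lambda-1|>1$ is strict. After a small perturbation, we may therefore assume that $\xi_1,\xi_2$ are $N$-th roots of unity different from 1, for some $N\geqslant3$.

Divide the equations by the cell volume, and let $S_j$ be the backward shift in direction $x_j$. The convective part of $Q$ is $\pi_j(I-S_j)$ on the horizontal velocity $u^{(j)}$ of layer $j$. On the vertical velocity $v$ between the layers it is $\frac12\sum_j\pi_j(I-S_j)$. The viscous part is $O(\nu H^{-2})=O(H)$ as $H\to0$.

Both $J$ and $\Pi$ commute with the shifts, so we may restrict (2.3) to the Fourier mode on which $S_j=\xi_j$. Its amplitudes are $(u^{(1)},u^{(2)},v)\in\mathbb C^2\times\mathbb C^2\times\mathbb C$. With $\ell^*=(1-\xi_1,\,1-\xi_2)\neq0$, the continuity equations are

$$\ell^*(u^{(1)}+u^{(2)})=0,\qquad v=-H\ell^*u^{(1)}.$$

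In the limit $H\to0$ we have $D=\pi_jI$ and $J=\xi_jI$ on $u^{(j)}$. The divergence-free subspace tends to $\operatorname{span}(z)\oplus Y$, where

$$z=(\ell,-\ell,0),\qquad Y=\{\ell^*u^{(1)}=\ell^*u^{(2)}=0,\ v=0\}.$$

The plane $\{(c_1\ell,c_2\ell,0):c_1,c_2\in\mathbb C\}$ is invariant under the limiting $J$ and is $D$-orthogonal to $Y$. On it,

$$\Pi(c_1\ell,c_2\ell,0)=(\pi_1c_1-\pi_2c_2)\,z.$$

So $z$ is an eigenvector of the limiting map (2.3), with the eigenvalue (4.7). For small $H>0$ the iteration matrix therefore has spectral radius greater than 1.

**Example 5.2.** *Take the two-dimensional Stokes equations with $\nu=1$ in a periodic channel with no-slip walls, in the symmetric finite volume form. The grid has two rows of height $H$ and four columns of widths $h_1,h_2,h_1,h_2$, where $h_1/h_2=7+4\sqrt3$.*

Let $v_i$ be the vertical velocity on the centre line in column $i$, and let $\bar h=(h_1+h_2)/2$. Then

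$$(Qv)_i=\frac H{\bar h}(2v_i-v_{i-1}-v_{i+1})+\frac{2h_i}Hv_i.$$

The continuity equations in the two rows are $H(u_{i+1/2}-u_{i-1/2})\pm h_iv_i=0$.

Dividing $Q$ by $H$ changes neither $J$ nor $\Pi$. As $H\to\infty$, the matrix $Q/H$ tends to a matrix with positive diagonal and horizontal couplings only. The subspace $\ker G^T$ tends to the set where $u$ is constant in each row and $\sum_ih_iv_i=0$.

In this limit, consider the plane of vectors with $u=0$ and $v=(v_1,v_2,v_1,v_2)$. On it $D$ is a multiple of the identity, $J$ interchanges $v_1$ and $v_2$, and $\Pi$ projects onto the span of $z=(h_2,-h_1,h_2,-h_1)$. Hence $(I-\alpha J)^{-1}=(I+\alpha J)/(1-\alpha^2)$ there, and

$$a:=\frac{\langle Jz,z\rangle}{\|z\|^2}=-\frac{2h_1h_2}{h_1^2+h_2^2}=-\frac17.$$

So the limiting map (2.3) has the eigenvalue

$$\lambda=\frac{\alpha(1-a)(1+\alpha a)}{1-\alpha^2}=2+\frac{2(9\alpha-7)(5\alpha+7)}{49(1-\alpha^2)}.$$

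For $7/9<\alpha<1$ and large $H$, the matrix $L$ thus has an eigenvalue greater than 2. Since $M$ is symmetric positive definite, the largest eigenvalue of $L=[(M+\varepsilon I)^{-1}]_{22}M_{22}$ is nondecreasing in $\alpha$. The same grid therefore gives divergence for $\alpha=1$.

The two examples, together with Propositions 4.1 and 4.3, yield the following.

**Proposition 5.1.** *Consider the nonsingular systems (1.1) with $\|J\|_D\leqslant1$.*

1. *SIMPLER converges for all of them if $0<\alpha<\alpha_*$. For each $\alpha\in(\alpha_*,1]$, its iteration matrix has spectral radius greater than 1 for some staggered grid Oseen or Stokes system in this class.*
2. *For the symmetric systems in this class, the same holds with $7/9$ in place of $\alpha_*$, and the divergent examples are two-dimensional Stokes systems.*

## 6 Concluding remarks.

Under (1.2), the possible eigenvalues of the SIMPLER preconditioned matrix are 1 and the points of the region (3.4). The stationary iteration converges for every nonsingular system in this class when $\alpha<0.7747\ldots$. In particular, $\alpha=0.75$ is always safe for such systems, while $\alpha=0.8$ can fail even for Stokes flow. Allowing a nonsymmetric momentum matrix lowers the limit by only about $0.003$ from the symmetric value $7/9$.

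These are worst-case limits. The examples use strongly anisotropic cells, and a particular grid may allow a larger factor. The analysis does not cover inexact inner solves, or the nonlinear iteration in which $Q$ is updated at every step.
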